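\documentclass[sigconf,nonacm]{acmart}
\usepackage{mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\asim}{\stackrel{A}{\sim}}

\begin{document}

\title{Huber-Periodogram by Clipping: A Short Proof of the Chi-Square Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Huber-periodogram is the statistic with which the RobustPeriod algorithm of Wen et al.\ selects candidate periods. Their main theorem states that, for $\varphi$-mixing noise with few outliers, each ordinate is asymptotically a scaled chi-square variable with two degrees of freedom. The usual proof of such a result expands the loss, bounds the remainder, and passes from convergence of losses to convergence of minimizers. We give a self-contained proof without these steps. The normal equation is an exact $2\times2$ linear relation between the Huber coefficient and the Fourier coefficient of the clipped series, and counting large observations shows that its matrix is nearly the identity. A trigonometric inequality shows that clipping is negligible, and a short blocking argument gives the Gaussian limit. The proof covers the full theorem. It also allows $o(n)$ outliers in place of $\sqrt n$, and lets the frequency and the Huber threshold vary with the sample size $n$.
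\end{abstract}

\keywords{time series; periodicity detection; periodogram; Huber loss; mixing}

\maketitle

\section{Introduction}

A peak in a periodogram is evidence of periodicity only if noise alone is unlikely to produce it. For the ordinary periodogram, this is judged by the chi-square limit of its ordinates. The RobustPeriod algorithm of Wen et al.~\cite{wen} uses the Huber-periodogram instead, which fits each sinusoid under the Huber loss. The main theorem of that paper, the proposition in its Section~3.4.1, asserts that the same limit holds, with the same scale.

There are three difficulties in proving it. The fitted coefficient has no closed form. The hypothesis on outliers concerns residuals from a sinusoid that may itself depend on the data. Finally, the observations are dependent, have only two moments, and need not be strictly stationary.

In this paper we settle each difficulty with one short lemma. For the first, we write the normal equation with difference quotients, so that there is no remainder to estimate. For the second, we observe that a sinusoid can absorb large positive observations only where it is positive, whereas noise places them at all phases. For the third, we clip at height $\log n$ and cut the series into blocks so short that every normalized block sum is uniformly small.

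In summary, we prove the theorem under its original hypotheses without importing any result on M-estimators or any central limit theorem. The proof also shows exactly how much of the hypothesis on outliers is used.

\section{Related Work}

Periodograms based on robust regression include the M-periodogram of Katkovnik~\cite{katkovnik} and the Laplace and $L_p$-norm periodograms of Li~\cite{li08,li10}. Fajardo et al.~\cite{fajardo} treat long memory. The proof in~\cite{wen} adapts Appendix~I of~\cite{li10} and uses an expansion due to Arcones~\cite{arcones}. The closest later result is Theorem~1 of Chen and Song~\cite{chensong} on the asymmetric Huber periodogram. It has no hypothesis on the number of outliers, and its scale involves the spectrum of the clipped series. It concerns stationary series, a fixed threshold and frequencies converging inside $(0,\pi)$, and it takes the central limit theorem for the score as an assumption.

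The shortest general route that we know to results of this kind is the convexity method of Pollard~\cite{pollard} and Hjort and Pollard~\cite{hjort}, combined with a central limit theorem for weighted sums such as that of Peligrad and Utev~\cite{peligrad}. N'Daam et al.~\cite{ndaam} recently used convexity in this way for a wavelet periodogram.

Several of our ingredients are known. Linearizing a normal equation is classical in robust regression~\cite{huber}. Bounding the curvature of the Huber loss by counting observations well inside its quadratic zone appears in finite-sample analyses such as~\cite{sun,dorsi}, and Lemma~\ref{lem:det} is a two-sided form of that idea for harmonic regressors. The covariance inequalities go back to Ibragimov~\cite{ibragimov} (see also~\cite[\S20]{billingsley}), and blocking to Bernstein~\cite{bernstein}. Lemma~\ref{lem:clt} is a standard type of limit theorem, which we prove so that no work is left to a citation. Our contribution is the treatment of the outlier hypothesis in Lemma~\ref{lem:out} and the resulting short proof.

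\section{Methodology}

\subsection{Framework Overview}

We observe $x_1,\dots,x_n$ from a real time series; our $n$ is the $N'$ of~\cite{wen}. For an integer $k$ with $0<k<n/2$, put $\omega=2\pi k/n$ and $\bphi_t=[\cos\omega t,\ \sin\omega t]$. Summing geometric series gives
\begin{equation}\label{eq:orth}
\sum_{t=1}^n e^{i\omega t}=\sum_{t=1}^n e^{2i\omega t}=0,
\qquad
\frac2n\sum_{t=1}^n\bphi_t^T\bphi_t=\bI .
\end{equation}
The Huber loss with threshold $\zeta>0$ is $\gamma(u)=u^2/2$ for $|u|\le\zeta$ and $\gamma(u)=\zeta|u|-\zeta^2/2$ otherwise. Its derivative is the clipping function $\psi_\zeta(u)=\max(-\zeta,\min(u,\zeta))$. The Huber-periodogram is
\begin{equation}\label{eq:def}
P_k^M=\frac n4\|\hb\|^2,\qquad
\hb\in\operatorname*{arg\,min}_{\bbeta\in\mathbb R^2}\sum_{t=1}^n\gamma(x_t-\bphi_t\bbeta),
\end{equation}
for any measurable choice of minimizer. Our range of $k$ loses nothing: $k$ and $n-k$ give equivalent problems, while at $k=0$ and $k=n/2$ the sine regressor vanishes and \eqref{eq:def} does not determine a value.

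The mixing coefficient $\varphi(\tau)$ is the supremum of $|\PP(G\mid F)-\PP(G)|$ over all $m$, all $F\in\sigma(x_t:t\le m)$ with $\PP(F)>0$, and all $G\in\sigma(x_t:t\ge m+\tau)$. We call $t$ an \emph{outlier} for $\bbeta$ if $|x_t-\bphi_t\bbeta|>\zeta$. Let $n_2$ be the number of outliers and $n_1=n-n_2$. Since the approximating laws depend on $n$, we write $U_n\asim V_n$ to mean that $\E h(U_n)-\E h(V_n)\to0$ for every bounded continuous $h$.

\begin{proposition}\label{prop:main}
Let $k$ and $\zeta$ be nonrandom, either fixed or depending on $n$. Assume:
\begin{itemize}
\item[a)] The $x_t$ have a common bounded density $f$, and $m_2=\E x_t^2<\infty$.
\item[b)] $\sum_{\tau\ge1}\sqrt{\varphi(\tau)}<\infty$.
\item[c)] $\E x_t=0$ and $\E x_tx_{t+\tau}=m_2r_2(\tau)$, where $r_2$ is absolutely summable and $S_2=\sum_{\tau\in\mathbb Z}r_2(\tau)\cos\omega\tau>0$.
\item[d)] For some $\bbeta$, which may depend on $n$ and on the data, $n_1\ge n_2^2$ with probability tending to one.
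\end{itemize}
Then, as $n\to\infty$,
\[
\sqrt n\,\hb\asim N(\mathbf 0,\,2m_2S_2\bI),
\qquad
P_k^M\asim\tfrac12m_2S_2\chi_2^2 .
\]
If $S_2$ stays bounded away from zero, then also $2P_k^M/(m_2S_2)\Rightarrow\chi_2^2$.
\end{proposition}

These are conditions a)--d) of~\cite{wen}, whose function $g_2(x)=|x|\operatorname{sgn}(x)$ is the identity. That paper does not specify $\bbeta$ in d). Our statement covers every choice, including $\mathbf 0$ and $\hb$.

The proof compares $\hb$ with the Fourier coefficients of the clipped and the original series,
\[
\bb=\frac2n\sum_{t=1}^n\bphi_t^T\psi_\zeta(x_t),
\qquad
\tb=\frac2n\sum_{t=1}^n\bphi_t^Tx_t .
\]
It has three components: 1) $\hb$ is close to $\bb$; 2) $\bb$ is close to $\tb$; 3) $\tb$ is asymptotically Gaussian.

\subsection{Normal Equation: Reduce Huber Regression to Clipping}

The first lemma holds for arbitrary real data.

\begin{lemma}\label{lem:det}
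Let $\delta>0$ and $\eta=\frac2n\#\{t:|x_t|>\zeta-\delta\}$. If $\|\bb\|<(1-\eta)\delta$, then every minimizer in \eqref{eq:def} satisfies
\[
\|\hb-\bb\|\le\frac{\eta}{1-\eta}\,\|\bb\| .
\]
\end{lemma}

\begin{proof}
Since $\psi_\zeta$ is nondecreasing and $1$-Lipschitz,
\[
\psi_\zeta(x_t)-\psi_\zeta(x_t-\bphi_t\hb)=w_t\,\bphi_t\hb
\quad\text{with } 0\le w_t\le1,
\]
where we take $w_t=1$ if $\bphi_t\hb=0$. The normal equation $\sum_t\bphi_t^T\psi_\zeta(x_t-\bphi_t\hb)=\mathbf 0$ therefore reads
\begin{equation}\label{eq:linear}
\bb=\bA\hb,\qquad \bA=\frac2n\sum_{t=1}^nw_t\,\bphi_t^T\bphi_t .
\end{equation}
Put $\lambda=\delta/\max(\delta,\|\hb\|)$. If $|x_t|\le\zeta-\delta$, then $\psi_\zeta$ has slope one within distance $\delta$ of $x_t$, and $|\bphi_t\hb|\le\|\hb\|$, so $w_t\ge\lambda$. The other indices contribute at most $\eta\bI$ to the matrix sum in \eqref{eq:orth}. Hence
\[
\lambda(1-\eta)\bI\preceq\bA\preceq\bI .
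\]
Thus $\|\bb\|\ge(1-\eta)\min(\delta,\|\hb\|)$, and the hypothesis forces $\|\hb\|<\delta$. So $\lambda=1$, the eigenvalues of $\bA$ lie in $[1-\eta,1]$, and $\hb-\bb=(\bA^{-1}-\bI)\bb$ gives the claim.
\end{proof}

\subsection{Outlier Count: Remove the Clipping}

\subsubsection{Covariance Bounds}
Mixing enters only through the following standard inequalities. If complex variables $U$ and $V$ are determined by $(x_t)_{t\le m}$ and $(x_t)_{t\ge m+\tau}$ respectively, then
\begin{align}
|\E UV-\E U\,\E V|&\le2\varphi(\tau)\,\|U\|_\infty\|V\|_\infty,\label{eq:covinf}\\
|\E UV-\E U\,\E V|&\le2\sqrt{\varphi(\tau)}\,\|U\|_2\|V\|_2.\label{eq:cov2}
\end{align}
To recall why, assume by approximation that $U$ and $V$ take values $u_j$ and $v_l$ on finite partitions $(F_j)$ and $(G_l)$. The left side is $|\sum u_jv_ld_{jl}|$, where $d_{jl}=\PP(F_j\cap G_l)-\PP(F_j)\PP(G_l)$. The bound $\sum_l|d_{jl}|\le2\varphi(\tau)\PP(F_j)$ gives \eqref{eq:covinf}. With $\sum_j|d_{jl}|\le2\PP(G_l)$ and Cauchy--Schwarz, it gives \eqref{eq:cov2}.

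Let $C=1+4\sum_{\tau\ge1}\sqrt{\varphi(\tau)}$. Summing \eqref{eq:cov2} over pairs of indices shows that, for real $g$ and nonrandom complex $a_t$,
\begin{equation}\label{eq:var}
\E\Big|\sum_ta_t\big(g(x_t)-\E g(x_1)\big)\Big|^2\le C\,\E[g(x_1)^2]\sum_t|a_t|^2 .
\end{equation}
When $a_t=e^{i\omega t}$ or $a_t=e^{2i\omega t}$, the centering has no effect, by \eqref{eq:orth}.

\subsubsection{Few Outliers Imply Little Clipping}

\begin{lemma}\label{lem:out}
Under a), b) and d), we have $\PP(|x_1|>\zeta)\to0$ and $n\,\E\|\bb-\tb\|^2\to0$.
\end{lemma}

\begin{proof}
For the $\bbeta$ in d), write $\bphi_t\bbeta=\|\bbeta\|c_t$ with $c_t=\cos(\omega t-\theta)$. If $x_t>\zeta$ and $t$ is not an outlier, then $\bphi_t\bbeta>0$, so $c_t^2-c_t\le0$. For every $t$ we have $c_t^2-c_t\le2$. Put $D_j=\frac1n\sum_{t:\,x_t>\zeta}e^{ij\omega t}$. The double-angle formula gives
\begin{equation}\label{eq:trig}
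\frac{2n_2}n\ \ge\ \frac1n\sum_{t:\,x_t>\zeta}(c_t^2-c_t)\ \ge\ \frac{D_0}2-|D_1|-\frac{|D_2|}2 .
\end{equation}
The right side does not involve $\bbeta$. We have $\E D_0=\PP(x_1>\zeta)$, and \eqref{eq:var} bounds $\E|D_1|$ and $\E|D_2|$ by $\sqrt{C/n}$. Therefore
\[
\PP(x_1>\zeta)\le4\,\E[n_2/n]+3\sqrt{C/n}.
\]
This tends to zero, because $n_2/n\le1$ and d) gives $n_2/n\to0$ in probability. The same argument for $-x_t$ and $-\bbeta$ handles $\PP(x_1<-\zeta)$.

Now apply \eqref{eq:var} with $a_t=e^{i\omega t}$ and $g(x)=x-\psi_\zeta(x)$. Since $x_1^2$ is integrable,
\[
n\,\E\|\bb-\tb\|^2\le4C\,\E\big[x_1^2;\,|x_1|>\zeta\big]\to0. \qedhere
\]
\end{proof}

\subsection{Blocking: Obtain the Limit Distribution}

\subsubsection{The Fourier Coefficient}

\begin{lemma}\label{lem:clt}
Under a)--c), $\sqrt n\,\tb\Rightarrow N(\mathbf 0,2m_2S\bI)$ along any subsequence on which $S_2\to S\ge0$.
\end{lemma}

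\begin{proof}
Fix $\theta$, and put $a_t=\cos(\omega t-\theta)$ and $W=n^{-1/2}\sum_{t=1}^na_tx_t$. By the Cram\'er--Wold device, it suffices to show that $W\Rightarrow N(0,\sigma^2)$ with $\sigma^2=m_2S/2$.

By \eqref{eq:orth}, $\frac1n\sum_{t=1}^na_ta_{t+\tau}=\frac12\cos\omega\tau$. Dropping the terms with $t+\tau\notin[1,n]$ changes this average by at most $\min(|\tau|/n,1)$. Hence, by dominated convergence,
\[
\big|\E W^2-\tfrac12m_2S_2\big|\le m_2\sum_\tau|r_2(\tau)|\min(|\tau|/n,1)\to0 .
\]

Cut $\{1,\dots,n\}$ into $J=O(n^{3/5})$ consecutive intervals of length at most $\lceil n^{2/5}\rceil$. Delete the last $q=\lceil n^{1/3}\rceil$ indices of each (all of them if there are fewer), leaving blocks $B_1,\dots,B_J$. Define
\[
Y_j=n^{-1/2}\sum_{t\in B_j}a_t\big(\psi_{\log n}(x_t)-\E\psi_{\log n}(x_1)\big).
\]
Then $\E Y_j=0$ and $|Y_j|\le\epsilon_n:=4n^{-1/10}\log n\to0$. Applying \eqref{eq:var} to the clipping error and to the deleted terms gives
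\[
\Big\|W-\sum_jY_j\Big\|_2\le\sqrt{C\,\E[x_1^2;|x_1|>\log n]}+\sqrt{Cm_2Jq/n}\to0 .
\]
By \eqref{eq:cov2}, $\sum_{j\ne l}|\E Y_jY_l|\le4m_2\sum_{\tau\ge q}\sqrt{\varphi(\tau)}\to0$. So the variances $\sigma_j^2=\E Y_j^2$ satisfy $\sum_j\sigma_j^2\to\sigma^2$.

Fix a real $s$. Since $\varphi$ is nonincreasing, $q\sqrt{\varphi(q)}\le C$. Splitting off one block at a time with \eqref{eq:covinf}, we obtain
\[
\Big|\E e^{is\sum_jY_j}-\prod_j\E e^{isY_j}\Big|\le2J\varphi(q)=O(n^{3/5-2/3})\to0 .
\]
Taylor's formula gives $\E e^{isY_j}=e^{-s^2\sigma_j^2/2}+O(\epsilon_n\sigma_j^2)$, uniformly in $j$. All factors have modulus at most one, so the product equals $e^{-s^2\sum_j\sigma_j^2/2}+O(\epsilon_n)$. Hence $\E e^{isW}\to e^{-s^2\sigma^2/2}$.
\end{proof}

\subsubsection{The Huber-Periodogram}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $S_2$ is bounded, every subsequence has a further subsequence on which $S_2$ converges to some $S\ge0$. It suffices to argue along that one. Lemmas~\ref{lem:out} and~\ref{lem:clt} give $\sqrt n\,\bb\Rightarrow N(\mathbf 0,2m_2S\bI)$.

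Take $\delta=n^{-1/4}$. Then $\|\bb\|/\delta\to0$ in probability, and
\[
\E\eta\le2\,\PP(|x_1|>\zeta)+4\delta\sup f\to0 .
\]
So Lemma~\ref{lem:det} applies with probability tending to one, and $\sqrt n(\hb-\bb)\to\mathbf 0$ in probability. Consequently $\sqrt n\,\hb\Rightarrow N(\mathbf 0,2m_2S\bI)$ and $P_k^M\Rightarrow\frac12m_2S\chi_2^2$. The approximating laws in the proposition have these same limits. If $S_2$ is bounded away from zero, then $S>0$, and dividing by $m_2S_2/2$ gives the last assertion.
\end{proof}

\section{Comparisons and Discussions}

\subsection{Comparisons with Existing Proofs}

The argument in~\cite{wen} rescales the objective, splits it over inliers and outliers, expands both parts using~\cite{arcones}, and bounds the remainders by integrals taken from~\cite{li10}. For the Gaussian limit of the linear term and the convergence of the quadratic term, it refers the reader to~\cite{li10}. It uses the rate $n_2\le\sqrt n$ to control the linear term over the outliers.

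The convexity route~\cite{hjort} needs a quadratic approximation of the rescaled objective, a lemma that upgrades pointwise convergence of random convex functions to uniform convergence, and a lemma on the nearness of minimizers. Lemma~\ref{lem:det} replaces all three by the identity \eqref{eq:linear} and an eigenvalue bound. The other two lemmas are not an extra cost of our approach. The convexity route also needs a central limit theorem, and it must also use d) to identify the scale as $m_2S_2$.

\subsection{Ablation Studies and Discussion}

\subsubsection{The Outlier Condition}
We used d) only through $n_2/n\to0$ in probability, so Proposition~\ref{prop:main} holds under this weaker condition. Given a) and b), the weaker condition holds for some $\bbeta$ if and only if $\PP(|x_1|>\zeta)\to0$. One direction is the proof of Lemma~\ref{lem:out}; for the other, take $\bbeta=\mathbf 0$ and use Markov's inequality.

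For a fixed threshold, d) therefore forces $|x_t|\le\zeta$ almost surely, which excludes Gaussian noise. This is why we let $\zeta$ vary. If $\zeta\to\infty$ at any rate, the conclusion holds for every series satisfying a)--c). For a fixed threshold and a positive fraction of outliers, see~\cite{chensong}.

\subsubsection{Division by the Spectrum}
The lower bound on $S_2$ in the last assertion is automatic when $\omega$ converges to a point where the spectrum is positive. It cannot be replaced by positivity for each $n$. Take $k=1$, $\zeta=3$ and $x_t=\xi_t-\xi_{t-1}$, with the $\xi_t$ independent and uniform on $[-1,1]$. Then a)--d) hold, and $S_2=1-\cos\omega$ has order $n^{-2}$. Lemma~\ref{lem:det} with $\delta=1$ gives $\hb=\tb$ with probability tending to one. On that event, summation by parts gives
\[
nP_k^M=\Big|\xi_n-\xi_0+(1-e^{i\omega})\sum_{t=0}^{n-1}\xi_te^{i\omega t}\Big|^2 .
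\]
The last term inside the modulus is $O_P(n^{-1/2})$, so $P_k^M/S_2\to\infty$ in probability.

\subsubsection{Scope}
Like the proposition in~\cite{wen}, ours concerns one frequency at a time and a series with a density. It makes no claim about zero-padded data, which violate a), or about the maximum over all frequencies in Fisher's test.

\section{Conclusion}

We have given a self-contained proof of the chi-square limit of the Huber-periodogram. Everything specific to the Huber loss is contained in the identity \eqref{eq:linear} and the inequality \eqref{eq:trig}. Together they reduce the theorem to the Gaussian limit of an ordinary Fourier coefficient, and they show that a vanishing fraction of outliers is enough.

\end{document}
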